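\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\W}{\mathcal{W}_\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Rounds of integration in $\mathcal{W}_\infty$-transport with discrete target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bansil and Kitagawa solve the $\W$-transport problem with an $N$-point target by measuring $2^N$ cells and computing a matching. We ask what can be achieved, at a given cost threshold, with $R$ adaptive rounds of $K$ exact integrals of arbitrary bounded test functions. If $K$ is superpolynomial in $N$ and $R\log K=o(N)$, the least worst-case error in the target marginal for randomized algorithms is $K^{-(1/2+o(1))R}$. The upper bound holds for every cost. The lower bound holds for every $p$-norm on $\R^N$, with a smooth source and the uniform target on the standard basis. For the sup norm on $\R^N$, even locating the optimal cost up to a factor below $3$ requires $K>2^{N/(16R)}/(2N^5)$. Only integrals are counted, not arithmetic operations.
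\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem Statement}
This paper concerns how often a solver for the $\W$-transport problem has to consult the source measure. Let $X$ be a measurable space, $Y$ a set of $N\ge2$ points, $\nu\in\mathcal P(Y)$, and $c:X\times Y\to[0,\infty)$ a measurable cost. For $\mu\in\mathcal P(X)$, let $\Pi(\mu,\nu)$ be the set of couplings and put
\[
\W(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\norm{c}_{L^\infty(\pi)}.
\]
A threshold $\omega\ge0$ divides $X$ into cells indexed by the subsets of $Y$:
\[
A_\omega(x):=\{y\mid c(x,y)\le\omega\},\qquad X_A:=\{x\mid A_\omega(x)=A\}.
\]
Bansil and Kitagawa \cite{BK} proved that a plan of cost at most $\omega$ exists exactly when the masses $\mu(X_A)$ can be distributed, each over the points of $A$, so that they add up to $\nu$. Their algorithm computes all $2^N$ masses, tests Hall's condition, and bisects in $\omega$. They also show that every matching problem of this kind comes from a transport problem. This compares the two problems, but it does not say how many measurements of $\mu$ are needed.

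We use a quantitative form of their criterion. For a vector $w$ indexed by subsets of $Y$, define the \emph{excess} of $S\subset Y$ by
\[
h_w(S):=\sum_{A\subset S}w(A)-\nu(S).
\]
With $w(A)=\mu(X_A)$, the max-flow min-cut theorem gives
\begin{equation}\label{eq:defect}
D_\omega(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\pi(\{c>\omega\})=\max_{S\subset Y}h_w(S).
\end{equation}
The right side is right-continuous in $\omega$, so $\W(\mu,\nu)\le\omega$ if and only if $D_\omega(\mu,\nu)=0$.

\subsection{Main results}
We will show that, in a wide range of parameters, a round of $K$ integrals can reduce the error by about the Monte Carlo factor $K^{-1/2}$, and that no choice of test functions does better. Three definitions are needed.

\begin{defin}
An \emph{$(R,K)$-algorithm} knows $X$, $Y$, $c$, $\nu$ and the thresholds, but not $\mu$. In each of $R$ rounds it selects up to $K$ bounded measurable functions $\varphi$ and receives the exact real numbers $\int\varphi\,d\mu$. Its selections and its final output may depend, in any measurable way, on a random seed and on the answers from previous rounds.
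\end{defin}

Thus one bisection step of \cite{BK} is a $(1,2^N)$-algorithm. An iteration that evaluates the masses of $N$ Laguerre cells is one round with $K=N$.

\begin{defin}
An \emph{assignment} is a family of probability measures $\tau_A\in\mathcal P(A)$, one for each nonempty $A\subset Y$. It sends the fraction $\tau_A(y)$ of the cell $X_A$ to $y$, and its \emph{marginal} is $b(y):=\sum_{A\ni y}\mu(X_A)\tau_A(y)$. An algorithm has \emph{error} $\delta$ if for every $\mu$, with probability at least $2/3$, it either asserts correctly that $\W(\mu,\nu)>\omega$ or returns an assignment with $\norm{b-\nu}_1\le\delta$.
\end{defin}

\begin{rmk}\label{rmk:decide}
Every assignment satisfies $h_w(S)\le(\nu-b)(Y\setminus S)$, and so $D_\omega\le\norm{b-\nu}_1$. An algorithm with error $\delta$ therefore distinguishes $\W\le\omega$ from $D_\omega>\delta$. Here and below, to \emph{distinguish} two cases means to answer correctly with probability at least $2/3$ for every $\mu$ in either case.
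\end{rmk}

\begin{defin}\label{def:shatter}
Let $\omega\le\omega'$. We call $Y$ \emph{$r$-shattered between $\omega$ and $\omega'$} if, for each $A\subset Y$ with $1\le|A|\le r$, the set $\{x\mid A_\omega(x)=A_{\omega'}(x)=A\}$ is nonempty. We then fix any probability measure $\rho_A$ concentrated on this set.
\end{defin}

This is the hypothesis of \cite[Section 3]{BK}, imposed on small sets only. Our main result is the following lower bound.

\begin{thm}\label{thm:lower}
Let $R,K,k$ be positive integers, put $\ell:=\lceil\log_2(N^5K)\rceil$, and assume that
\begin{equation}\label{eq:range}
2^{k+3}R\ell\le N.
\end{equation}
Let $\nu$ be uniform, and let $Y$ be $(\lceil\ell/k\rceil+1)$-shattered between $\omega$ and $\omega'$. Then no $(R,K)$-algorithm distinguishes
\[
\W(\mu,\nu)\le\omega\qquad\text{from}\qquad D_{\omega'}(\mu,\nu)>\big(N^{13}K^{\frac12+\frac1k}\big)^{-R},
\]
even if $\mu$ is known to be a mixture of the measures $\rho_A$.
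\end{thm}

The exponent $1/2$ is attained.

\begin{thm}\label{thm:upper}
For all $X,Y,c,\nu,\omega$, all $K\ge1$ and all $1\le R\le2^N$, there is an $(R,K)$-algorithm with error $\big(8000\,N^6K^{-1/2}\big)^R$.
\end{thm}

For the sites used in \cite[Section 3]{BK}, we obtain the following.

\begin{cor}\label{cor:main}
Let $X=\R^N$ and $c(x,y)=\norm{x-y}_p$ with $1\le p\le\infty$, and let $\nu$ be uniform on $Y=\{e_1,\dots,e_N\}$.
\begin{enumerate}
\item For a suitable $\omega=\omega(N,p)$, the infimum of the errors of $(R,K)$-algorithms is
\[
K^{-(\frac12+o(1))R}\qquad\text{as}\quad\frac{\log K}{\log N}\to\infty\quad\text{and}\quad\frac{R\log K}{N}\to0.
\]
\item Let $1\le\kappa<3$ if $p=\infty$, and let $\kappa=1+\frac1{2p}(\ell+1)^{-1/p}$ otherwise, with $\ell$ as above. For a suitable $\omega$, an $(R,K)$-algorithm can distinguish $\W\le\omega$ from $\W>\kappa\omega$ only if
\[
K>\frac{2^{N/(16R)}}{2N^5}.
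\]
\end{enumerate}
Both lower bounds hold already for sources with smooth, compactly supported densities.
\end{cor}

So for these costs, the exponential number of measurements in \cite{BK} cannot be avoided with a bounded number of rounds. With polynomially many integrals per round, $\Omega(N/\log N)$ rounds are necessary.

The hard sources have disconnected supports, whose pieces carry masses of very different sizes. We have not optimized the powers of $N$. When $K$ is polynomial in $N$, the two theorems determine the gain per round only up to such powers.

Section \ref{sec:lower} proves Theorem \ref{thm:lower} and deduces Corollary \ref{cor:main}. Section \ref{sec:opt} shows that the factor $3$ is sharp, and treats Euclidean cost at fixed accuracy and in fixed dimension. Section \ref{sec:alg} describes the algorithm and proves Theorem \ref{thm:upper}.

\subsection{Literature review}
Algorithms for $\W$ between two explicitly given discrete measures appear in \cite{Sce,ALV}. For semi-discrete transport with an integral cost, Ta\c{s}kesen, Shafieezadeh-Abadeh and Kuhn \cite{TSK} prove \#P-hardness, which reflects the difficulty of evaluating integrals. Our lower bound applies when every integral is supplied exactly. Kitagawa, M\'erigot and Thibert \cite{KMT} prove convergence of a damped Newton method under regularity and connectedness assumptions.

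The closest results concern submodular functions. The function $-h_w$ is submodular, and each of its values is one integral. Jiang's algorithm \cite{Jia} (see \cite[Section 1.1]{CGJS}) therefore decides whether $\W\le\omega$ in $O(N\log N)$ rounds of $O(N)$ integrals, so some restriction like \eqref{eq:range} is necessary. Chakrabarty, Graur, Jiang and Sidford \cite{CGJS} show that minimizing a general submodular function takes $\Omega(N/\log N)$ rounds of polynomially many \emph{value} queries. Theorem \ref{thm:lower} gives the same order for the special functions $-h_w$ and for arbitrary linear queries. Together with Theorem \ref{thm:upper}, it also identifies the rate of convergence. Assadi, Chen and Khanna \cite{ACK} prove that $R$-pass streaming algorithms for weighted minimum $s$-$t$ cut need space $\Omega(N^2/R^5)$. Like these two papers we use a layered construction, and as in \cite{ACK} the layers encode the pointer chasing problem \cite{NW}.

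Sampling is known to be essentially optimal for one-shot summaries of all itemset frequencies \cite{LMTU}. The new point in our lower bound is a layer that loses only about the factor $K^{-1/2}$ and whose output can be fed into the next layer. Ivanov, Jung and Nasz\'odi \cite{IJN} found the optimal order of the margin with which $L_p$ balls shatter a finite set, and we claim no novelty for the elementary point configurations below. Other borrowed ideas are credited where they are used.

\section{Proofs of the lower bounds}\label{sec:lower}

Assume the hypotheses of Theorem \ref{thm:lower}, and set
\[
m:=\lceil\ell/k\rceil,\quad M:=2^{km},\quad n:=m2^{k+1},\quad\lambda:=\frac1{4n2^m\sqrt M},\quad\gamma:=\frac{\lambda^R}{8N^3}.
\]
Since $N\ge16\ell$ and $\ell\ge5\log_2N\ge5$, we have $N\ge80$, hence $\ell\ge32$ and $N\ge512$. From \eqref{eq:range} we also get
\begin{equation}\label{eq:sizes}
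M\ge N^5K,\qquad nR\le N/4,\qquad R\le N/512,\qquad K\le2^{N/16},\qquad 2^k\le N/256.
\end{equation}
We need two estimates for $\lambda$. As $n\ge4km$, we have $\log_2\lambda^{-1}=2+\log_2n+m+km/2\le2n$, so $\lambda^R\ge2^{-N/2}$. As $m\le1+\ell/k$ and $2^\ell\le2N^5K$, we also have
\[
\lambda^{-1}\le2N\,2^{k/2}(2N^5K)^{\frac12+\frac1k}\le N^9K^{\frac12+\frac1k}.
\]
Consequently
\begin{equation}\label{eq:gamma}
\gamma\ge2^{-N},\qquad\gamma/4>\big(N^{13}K^{\frac12+\frac1k}\big)^{-R}.
\end{equation}

Let $Z:=(\mathbb F_2^k)^m$, a set of $M$ elements. A \emph{chain} is a tuple $F=(z_0,F_1,\dots,F_R)$ with $z_0\in Z$ and $F_t:Z\to Z$. Its \emph{pointers} are $z_0$ and $z_t:=F_t(z_{t-1})$. Its \emph{bit} is the first binary coordinate of $z_R$. Let $\mathcal A$ be the family of subsets of $Y$ with between $1$ and $m+1$ elements. We first encode a chain in a matching problem.

\begin{lem}\label{lem:encode}
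To each chain $F$ one can associate a probability vector $w_F$ on $\mathcal A$ with the following properties.
\begin{enumerate}
\item $w_F=w^{\mathrm{fix}}+w^0+\dots+w^R$ with nonnegative summands, where $w^{\mathrm{fix}}$ does not depend on $F$, $w^0$ depends only on $z_0$, and $w^t$ depends only on $F_t$ for $t\ge1$.
\item If the bit is $1$, then $h_{w_F}(S)\ge\gamma$ for some $S$.
\item If the bit is $0$, then $h_{w_F}(S)\le-\gamma$ for all $S\ne\emptyset,Y$.
\end{enumerate}
\end{lem}

\begin{proof}
We place \emph{mass} on sets in $\mathcal A$ and \emph{demand} on points of $Y$, and normalize at the end. Until then, the excess of $S$ is the mass on its subsets minus the demand of its points.

\emph{Step 1: the layers.} By \eqref{eq:sizes}, $Y$ contains disjoint sets $V_0,\dots,V_R$ of size $n$ and two further points $u,u'$. Put $V:=Y\setminus\{u,u'\}$. Identify each $V_t$ with $\{1,\dots,m\}\times\mathbb F_2^k\times\{\pm1\}$. We encode $z=(z^1,\dots,z^m)\in Z$ by the set
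\[
C_t(z):=\{(j,\alpha,(-1)^{\alpha\cdot z^j})\mid 1\le j\le m,\ \alpha\in\mathbb F_2^k\}\subset V_t,
\]
which has $n/2$ elements.

Give each $v\in V_0$ demand $1$, and put mass $2$ on $\{v\}$ if $v\in C_0(z_0)$. For $t\ge1$ and $v\in V_t$, let $\psi_v(z)$ equal $1$ if $v\in C_t(F_t(z))$ and $-1$ otherwise. Its Fourier expansion and Parseval's identity read
\[
\psi_v(z)=\sum_{a\in Z}\hat\psi_v(a)\prod_{j=1}^m(-1)^{a^j\cdot z^j},\qquad\sum_{a\in Z}\hat\psi_v(a)^2=1.
\]
Give $v$ demand $\lambda^t\sqrt M$. For each $a\in Z$ and $s\in\{\pm1\}^m$, put mass
\begin{equation}\label{eq:square}
\frac{\lambda^t\sqrt M}{2}\Big(\hat\psi_v(a)+\frac{s_1\cdots s_m}{\sqrt M}\Big)^2
\end{equation}
on the set consisting of $v$ and the $m$ points $(j,a^j,s_j)$ of $V_{t-1}$.

When \eqref{eq:square} is summed over all $a$ and $s$, the cross terms cancel. So the total mass attached to $v$ is $\lambda^t2^m\sqrt M=\lambda^{t-1}/(4n)$, whatever $F_t$ is. Now suppose $v\in S$ and $S\cap V_{t-1}=C_{t-1}(z)$. The sets attached to $v$ that lie in $S$ are those with $s_j=(-1)^{a^j\cdot z^j}$ for all $j$. Expanding the square shows that their total mass is $\lambda^t(\sqrt M+\psi_v(z))$.

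Let $H_t(S)$ be the contribution to the excess of $S$ from the masses and demands attached to points of $V_t$. We have shown that $|H_0|\le n/2$, that $|H_t|\le\lambda^{t-1}/4$ for $t\ge1$, and that
\[
H_t(S)=\lambda^t\Big(\frac n2-\big|(S\cap V_t)\,\triangle\,C_t(z_t)\big|\Big)
\]
whenever $t=0$ or $S\cap V_{t-1}=C_{t-1}(z_{t-1})$.

Call $S$ \emph{faithful} if $S\cap V_t=C_t(z_t)$ for every $t$. For such a set, $\sum_tH_t(S)$ equals $H^*:=\frac n2\sum_{t=0}^R\lambda^t$. If instead the first disagreement occurs in layer $t$, then
\[
\sum_iH_i(S)\le H^*-\lambda^t+\sum_{i>t}\frac{\lambda^{i-1}}4\le H^*-\frac{\lambda^R}2.
\]

\emph{Step 2: reading the bit.} Let $v^*:=(1,(1,0,\dots,0),-1)\in V_R$. This point lies in $C_R(z_R)$ exactly when the bit is $1$. Add mass $\lambda^R/2$ on $\{v^*\}$, and write $H(S)$ for the excess at this stage. With $\theta:=H^*+\lambda^R/4$, Step 1 gives
\begin{equation}\label{eq:gap}
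\max_SH(S)-\theta=\begin{cases}\lambda^R/4&\text{if the bit is }1,\\-\lambda^R/4&\text{if the bit is }0.\end{cases}
\end{equation}
Moreover $|H|\le n/2+1\le N/4$ and $0\le\theta\le N/2$. Neither $\theta$ nor $\theta':=H(V)-\theta$ depends on $F$, and $|\theta'|\le3N/4$.

\emph{Step 3: balancing.} For each $v\in V$, add mass $2N$ on each of $\{v,u\}$ and $\{v,u'\}$, and add demand $2N$ at each of $v$ and $u'$. Then add demand $\theta$ at $u$ and $\theta'$ at $u'$. The excess of $S$ becomes
\[
H(S)-\theta\one_{u\in S}-\theta'\one_{u'\in S}-2N|S\cap V|\,\one_{u\notin S}-2N|V\setminus S|\,\one_{u'\in S}.
\]
This vanishes for $S=Y$, so total mass equals total demand. The first three terms sum to at most $3N/2$. Hence the excess is at most $-N/2$ unless the last two terms both vanish. They both vanish only if $S=\emptyset$, if $S=Y$, or if $u\in S$ and $u'\notin S$. In the last case the excess is $H(S)-\theta$, with $S\cap V$ arbitrary.

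All demands now lie in $[0,2N^2]$ and do not depend on $F$. Raise the demand of each $y$ to $2N^2$, and add the same amount of mass on $\{y\}$. This changes no excess. After division by $2N^3$, the demands form the uniform measure and the masses form a probability vector $w_F$. Property (1) holds by construction, and (2) and (3) follow from \eqref{eq:gap}.
\end{proof}

The next lemma is a form of the standard pointer chasing bound; compare \cite{NW} and \cite[Section 3.3]{ACK}. We prove the version that we need.

\begin{lem}\label{lem:pointer}
Let $F$ be a uniformly random chain. Player $0$ knows $z_0$, and player $t$ knows $F_t$ for $1\le t\le R$. In each of $R$ rounds, all players simultaneously announce a message from a fixed set of size at most $e^L$. Each message is determined by the sender's input and the previous rounds. Then any function of the messages equals the bit with probability at most $\frac12+\sqrt{R^3L/(2M)}$.
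\end{lem}

\begin{proof}
Let $T_s$ be the transcript of the first $s$ rounds, and let $J_s:=(T_s,z_0,\dots,z_{s-1})$. Fixing $J_s$ imposes a separate condition on the input of each player. Given $J_s$, the inputs are therefore independent, and each is uniform on some set. Let $\Delta_s$ be the expected total variation distance between the law of $z_s$ given $J_s$ and the uniform law. Then $\Delta_0=0$.

Let $s\ge1$. Given $J_s$, the function $F_s$ is uniform on the set $\G$ of functions consistent with the first $s$ messages of player $s$. Let $d(\G,z)\in[0,1]$ be the distance of the law of $G(z)$ from the uniform law, where $G$ is uniform on $\G$. Then $\Delta_s=\E\,d(\G,z_{s-1})$.

Given $J_{s-1}$, the set $\G$ is a function of the input of player $s$, and $z_{s-1}$ is a function of the input of player $s-1$. The two are thus conditionally independent, and
\[
\Delta_s\le\Delta_{s-1}+\E\,\frac1M\sum_{z\in Z}d(\G,z).
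\]
By Pinsker's inequality, Jensen's inequality and subadditivity of entropy, the last term is at most
\[
\Big(\frac{M\ln M-\E\ln|\G|}{2M}\Big)^{1/2}=\Big(\frac{I(F_s;T_s)}{2M}\Big)^{1/2},
\]
where $I$ denotes mutual information. Since $F_s$ is independent of the other inputs, conditioning on them can only increase $I(F_s;T_s)$. Given these inputs, $T_s$ is determined by the $s$ messages of player $s$. Hence $I(F_s;T_s)\le RL$, and $\Delta_R\le R\sqrt{RL/(2M)}$. The lemma follows because the first coordinate of a uniform element of $Z$ is unbiased.
\end{proof}

A single exact real number could identify $w_F$ among finitely many candidates. As in adaptive sparse recovery \cite{PW}, we prevent this with Gaussian noise. Here the noise is made part of the source measure.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $F$ be a uniformly random chain. Let $\xi$ be an independent standard Gaussian vector in the subspace $E\subset\R^{\mathcal A}$ of vectors with sum zero. With $\sigma:=2^{-4N}$, put
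\[
w(A):=\Big(1-\frac\gamma2\Big)w_F(A)+\frac\gamma{2|\mathcal A|}+\sigma\xi(A),\qquad\mu:=\sum_{A\in\mathcal A}w(A)\rho_A.
\]
By \eqref{eq:gamma} and Markov's inequality, $\sigma\norm\xi_2\le\gamma/(2|\mathcal A|)$ outside an event of probability at most $2^{2-3N}<0.01$. Outside that event, $w=(1-\frac\gamma2)w_F+\frac\gamma2w'$ for a probability vector $w'$. In particular $\mu$ is a probability measure, and its cell masses equal $w$ at both thresholds. Since $|h_{w'}|\le1$, Lemma \ref{lem:encode} and \eqref{eq:defect} give $D_{\omega'}\ge\gamma/4$ if the bit is $1$, and $D_\omega=0$ if it is $0$.

Suppose that some $(R,K)$-algorithm distinguishes the two cases of the theorem, and extend it arbitrarily to all sequences of real answers. By \eqref{eq:gamma}, it finds the bit with probability at least $\frac23-0.01$. Fix a seed for which this remains true.

The answer to a query $\varphi$ is $\langle\zeta,w\rangle$, where $\zeta(A)=\int\varphi\,d\rho_A$. The entries of $w$ sum to $1$, so we may project $\zeta$ onto $E$. After Gram--Schmidt orthogonalization and removal of redundant queries, we may assume that the queries in every run are orthonormal vectors in $E$. Given $F$ and the earlier answers, the component of $\xi$ orthogonal to the earlier queries is still standard Gaussian. The answers thus have the same joint law with $F$ as if each were generated by the formula
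\begin{equation}\label{eq:answer}
\Big(1-\frac\gamma2\Big)\Big(\langle\zeta,w^{\mathrm{fix}}\rangle+\sum_{t=0}^R\langle\zeta,w^t\rangle\Big)+\sigma g,
\end{equation}
with a fresh standard normal variable $g$ each time.

Now round each number $\langle\zeta,w^t\rangle\in[-1,1]$ in \eqref{eq:answer} down to a multiple of $2^{-5N}$. For any given history, this changes the law of the next answer by at most $(R+1)2^{-5N}/\sigma$ in total variation. By \eqref{eq:sizes}, the law of the whole run changes by at most $RK(R+1)2^{-N}<0.01$. We can therefore fix the variables $g$ so that the rounded run finds the bit with probability at least $\frac23-0.02$.

The rounded run is a protocol as in Lemma \ref{lem:pointer}. In each round, player $t$ announces the rounded numbers $\langle\zeta,w^t\rangle$, which is possible by Lemma \ref{lem:encode}(1). All players then compute the answers and the next queries. A rounded number takes at most $2^{5N+1}+1\le e^{4N}$ values, so we may take $L=4NK$. By \eqref{eq:sizes}, the probability of success is at most $\frac12+\sqrt{2R^3/N^4}<0.51$. This is a contradiction.
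\end{proof}

It remains to verify the geometric hypothesis for $p$-norms.

\begin{lem}\label{lem:pnorm}
Let $Y=\{e_1,\dots,e_N\}\subset\R^N$, $c(x,y)=\norm{x-y}_p$ and $r\ge1$. Let $1\le\kappa<3$ if $p=\infty$, and $1\le\kappa\le1+\frac1{2p}r^{-1/p}$ if $1\le p<\infty$. Then for some $\omega>0$, the set $Y$ is $r$-shattered between $\omega$ and $\kappa\omega$, and the $\rho_A$ can be given smooth, compactly supported densities.
\end{lem}

\begin{proof}
Identify $Y$ with the set of coordinates. For $p=\infty$, let $x_A$ have coordinates $\frac12$ on $A$ and $-\frac12$ elsewhere. Its distance to $e_i$ is $\frac12$ for $i\in A$ and $\frac32$ otherwise.

For $p<\infty$, let $x_A:=t\one_A$ with $t=|A|^{-1/p}$. Then $\norm{x_A-e_i}_p^p$ equals $2$ for $i\notin A$. For $i\in A$ it equals $1-t^p+(1-t)^p\le2-t\le2-r^{-1/p}$. The ratio of the two resulting bounds on the distance is $(1-\frac12r^{-1/p})^{-1/p}>\kappa$.

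In both cases we can choose $\omega$, independently of $A$, so that $c(x_A,e_i)<\omega$ for $i\in A$ and $c(x_A,e_i)>\kappa\omega$ for $i\notin A$. These inequalities persist on a neighborhood of $x_A$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For (1), take $\omega$ from Lemma \ref{lem:pnorm} with $r=N$ and $\kappa=1$. In the stated limit, $N=K^{o(1)}$ and $k:=\lfloor\log_2(N/(8R\ell))\rfloor\to\infty$. The lower bound follows from Theorem \ref{thm:lower} and Remark \ref{rmk:decide}, and the upper bound from Theorem \ref{thm:upper}.

For (2), use Lemma \ref{lem:pnorm} with $r=\ell+1$. Since $D_{\kappa\omega}>0$ implies $\W>\kappa\omega$, Theorem \ref{thm:lower} with $k=1$ forces $16R\ell>N$. Finally, $2^\ell<2N^5K$.
\end{proof}

\section{Optimality Bounds}\label{sec:opt}

We now examine the slack $\kappa$ and the dimension. If $\kappa$ is large enough, cells can be merged and one round suffices. The two arguments in the next proof are standard: the triangle inequality, and Novikoff's analysis of the perceptron \cite{Nov}.

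\begin{prop}\label{prop:oneround}
Let $Y\subset X=\R^d$ and $c(x,y)=\norm{x-y}$. Let $\nu$ be arbitrary and $\omega>0$.
\begin{enumerate}
\item For any norm, a $(1,N+1)$-algorithm distinguishes $\W\le\omega$ from $\W>3\omega$.
\item For the Euclidean norm and $0<\epsilon\le1$, a $(1,N^{C/\epsilon^2})$-algorithm distinguishes $\W\le\omega$ from $\W>(1+\epsilon)\omega$. Here $C$ is an absolute constant.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose $B:X\to2^Y$ is measurable and $A_\omega(x)\subset B(x)\subset A_{\kappa\omega}(x)$ for all $x$. Let $w$ list the masses of its level sets. By \eqref{eq:defect}, $D_{\kappa\omega}\le\max h_w\le D_\omega$. So it is enough to find such a map with few values. Put $B(x)=\emptyset$ if $A_\omega(x)=\emptyset$. Otherwise let $y_0$ be the first point of $A_\omega(x)$ in a fixed order, and let $Y':=\{y\in Y\mid\norm{y-y_0}\le2\omega\}$. This set contains $A_\omega(x)$. For (1), take $B(x)=Y'$.

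For (2), normalize so that $\omega=1$ and $y_0=0$; thus $|x|\le1$. Start from $x'=0$. While some $y\in Y'$ has $|\langle x-x',y\rangle|>\epsilon/4$, take the first such $y$ and add $\pm\epsilon y/16$ to $x'$, with the sign of $\langle x-x',y\rangle$. Each step lowers $|x-x'|^2$ by at least $\epsilon^2/64$, so there are at most $64/\epsilon^2$ steps.

Round $|x|^2$ down to a multiple $s$ of $\epsilon$, and put $g(y):=s-2\langle x',y\rangle+|y|^2$. On $Y'$ we have $g(y)-\epsilon/2\le|x-y|^2\le g(y)+3\epsilon/2$. Hence $B(x):=\{y\in Y'\mid g(y)\le1+\epsilon/2\}$ lies between $A_1(x)$ and $A_{1+\epsilon}(x)$. This map has at most $1+N(1+1/\epsilon)(2N+1)^{64/\epsilon^2}$ values.
\end{proof}

Part (1) shows that the factor $3$ in Corollary \ref{cor:main} is sharp. In part (2), replacing $C$ by a small constant raises the number of rounds from one to more than $\sqrt N$.

\begin{prop}\label{prop:euclid}
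Let $0<\epsilon\le1/25$, and let $N$ be sufficiently large in terms of $\epsilon$. In the setting of Corollary \ref{cor:main} with $p=2$, there is an $\omega$ such that no $(R,K)$-algorithm with $R\le\sqrt N$ and $K\le N^{1/(100\epsilon^2)}$ distinguishes $\W\le\omega$ from $\W>(1+\epsilon)\omega$.
\end{prop}

\begin{proof}
Fix $a>0$, suppose $K\le N^a$ and $R\le\sqrt N$, and put $k:=\lceil\frac13\log_2N\rceil$. Then \eqref{eq:range} holds for large $N$, and $\lceil\ell/k\rceil+1\le3a+18$. For $a=1/(100\epsilon^2)$ we have $3a+18\le1/(16\epsilon^2)$. So Lemma \ref{lem:pnorm} applies with $\kappa=1+\epsilon$, and Theorem \ref{thm:lower} gives the claim.
\end{proof}

When $K$ is polynomial in $N$, the dimension need not grow with $N$.

\begin{prop}
Let $a$ be a positive integer, and let $N$ be sufficiently large in terms of $a$. For Euclidean distance on $\R^{6a+36}$, there are a threshold $\omega$ and a uniform target on $N$ points with the following property. Every $(R,K)$-algorithm with $K\le N^a$ and $R\le\sqrt N$ has error greater than $(8^aN^{13}\sqrt K)^{-R}$.
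\end{prop}

\begin{proof}
Take $k$ as in the previous proof, so that $K^{1/k}\le8^a$. By Theorem \ref{thm:lower} and Remark \ref{rmk:decide}, it suffices to find an $r$-shattered set of $N$ points in $\R^{2r}$, where $r=3a+18$ and $\omega'=\omega$.

Choose distinct points $y(\theta_1),\dots,y(\theta_N)$ on Carath\'eodory's curve $y(\theta)=(\cos j\theta,\sin j\theta)_{j=1}^r$. They all have norm $\sqrt r$. For $1\le|A|\le r$, we can write
\[
\prod_{i\in A}\big(1-\cos(\theta-\theta_i)\big)=\text{const}-\langle u_A,y(\theta)\rangle,\qquad u_A\ne0.
\]
Thus $\langle u_A,\cdot\rangle$ attains its maximum over $Y$ exactly on $A$. For every $t>0$, the points of $Y$ nearest to $tu_A$ are therefore those of $A$. By continuity, we can choose $t$ so that their distance from $tu_A$ is $\omega:=2\sqrt r$.
\end{proof}

\begin{rmk}
The lower bound carries over to quadratic transport. Let $\nu$ be uniform on $\{e_1,\dots,e_N\}$, and let $X$ consist of the points $x_A=\frac12\one_A$. Then $|x_A-e_i|^2=|x_A|^2+\one_{i\notin A}$. Hence $\mathcal W_2^2(\mu,\nu)=\int|x|^2d\mu+D_0(\mu,\nu)$, where $D_0$ refers to the cost $\one_{i\notin A}$. Under \eqref{eq:range}, no $(R,K-1)$-algorithm computes $\mathcal W_2^2$ to within $\frac12(N^{13}K^{1/2+1/k})^{-R}$ with probability $2/3$ for every $\mu$. Otherwise one more integral would give an algorithm contradicting Theorem \ref{thm:lower}.
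\end{rmk}

\section{The upper bound}\label{sec:alg}

\subsection{Description of Algorithm}
The algorithm maintains an assignment and improves it with a sampled estimate of the residual network, in the spirit of Karger and Levine \cite{KL}. The key point is that the sampling error is proportional to the mass being moved, which is in turn controlled by the current error.

To obtain the exponent $1/2$, the sampling must be done within a single round. The following lemma does this. It is a variant of $\ell_1$-sampling from linear sketches \cite{MW}, built from nested subsampling \cite{IW}, majority decoding \cite{CM} and random signs \cite{CCF}. We write $q(\mathcal H):=\sum_{A\in\mathcal H}q(A)$.

\begin{lem}\label{lem:sketch}
Let $2^{1-N}\le\eta\le1$. There is a random list of at most $7\cdot10^4N^6/\eta^2$ linear forms on $\R^{2^Y}$ with the following property. From their values at any nonnegative vector $q$, one can estimate $q(\mathcal H)$ for every $\mathcal H\subset2^Y$, and each estimate has error at most $\eta\norm q_1$ with probability at least $1-e^{-4N^2}$.
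\end{lem}

\begin{proof}
For $A\subset Y$, take independent uniform variables $U_A\in[0,1]$ and independent random signs $s_A$. For $0\le i\le2N$, let $\Q_i:=\{A\mid U_A\le2^{-i}\}$. We evaluate
\[
q(\Q_i),\qquad q(\{A\in\Q_i\mid y\in A\})\quad(y\in Y),\qquad T_i:=\sum_{A\in\Q_i}s_Aq(A).
\]
These are $(2N+1)(N+2)\le5N^2$ linear forms.

For a family $\Q$, let $\operatorname{maj}(\Q)$ be the set of $y$ with $q(\{A\in\Q\mid y\in A\})>q(\Q)/2$. If one member of $\Q$ carries more than half of $q(\Q)$, then that member is $\operatorname{maj}(\Q)$. We can compute $B_i:=\operatorname{maj}(\Q_i)$. Call the index $i$ \emph{new} if $B_i\in\Q_i$ and $B_i\ne B_j$ for all $j<i$. Define
\[
\hat q:=\sum_{i\text{ new}}2^is_{B_i}T_i\,\delta_{B_i}.
\]

To find the mean, fix $A$. Let $i_A$ be the least $i$ with $\operatorname{maj}(\Q_i\cup\{A\})=A$, or $\infty$ if there is none. This variable is independent of $U_A$ and of the signs. Since the $\Q_i$ are nested, $i$ is new with $B_i=A$ exactly when $i_A=i$ and $U_A\le2^{-i}$. Averaging first over the signs and then over $U_A$ gives
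\[
\E\,\hat q(A)=q(A)\,\mathbb P(i_A<\infty).
\]
If $q(A)>0$, then $i_A<\infty$ whenever $\Q_{2N}\subset\{A\}$, which has probability at least $1-2^{-N}$. So the bias of $\hat q(\mathcal H)$ is at most $2^{-N}\norm q_1\le\frac\eta2\norm q_1$.

To bound the variance, suppose $i\ge1$ is new. No $A\in\Q_i$ carries more than half of $q(\Q_{i-1})$, since otherwise $B_{i-1}=B_i=A$. Hence $q(\Q_i)\le2q(\Q_{i-1}\setminus\{A\})$ for each $A\in\Q_i$, and
\[
T_i^2\le q(\Q_i)^2\le2\sum_{A\in\Q_i}q(A)\,q(\Q_{i-1}\setminus\{A\}).
\]
The right side has expectation at most $4^{1-i}\norm q_1^2$. Thus $2^i|T_i|\one_{i\text{ new}}$ has $L^2$ norm at most $2\norm q_1$, and this also holds for $i=0$. Summing over $i$ gives $\E\,\hat q(\mathcal H)^2\le25N^2\norm q_1^2$.

By Chebyshev's inequality, the average of $\lceil400N^2/\eta^2\rceil$ independent copies of $\hat q(\mathcal H)$ has error at most $\eta\norm q_1$ with probability at least $3/4$. By Hoeffding's inequality, the median of $32N^2+1$ such averages fails with probability at most $e^{-4N^2}$. The number of forms is at most $5\cdot401\cdot33\,N^6/\eta^2$.
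\end{proof}

Let $\tau$ be an assignment with marginal $b$, and write $w(A)=\mu(X_A)$. For $y\ne y'$, put
\[
q_{yy'}(A):=\begin{cases}w(A)\tau_A(y)&\text{if }y,y'\in A,\\0&\text{otherwise.}\end{cases}
\]
This is the mass that now goes to $y$ but could go to $y'$. A linear form in $q_{yy'}$ is the integral of a known function that is constant on each cell.

A \emph{rerouting} $\Lambda$ consists of a probability distribution $\Lambda_y$ on the linear orders of $Y$, for each $y\in Y$. Under an order $\prec$, the part of $X_A$ assigned to $y$ is sent to $\min_\prec A$. Averaging over $\prec$ gives the new assignment
\[
\tau'_A(y'):=\sum_{y\in A}\tau_A(y)\,\Lambda_y(\{\prec\ \mid\min\nolimits_\prec A=y'\}).
\]
The mass moved from $y$ to $y'\ne y$ is $f_\Lambda(y,y')$, the $\Lambda_y$-average of
\[
f_\prec(y,y'):=q_{yy'}(\{A\ne\emptyset\mid\min\nolimits_\prec A=y'\}).
\]
The new marginal is $b+\partial f_\Lambda$, where $\partial f(y):=\sum_{y'\ne y}\big(f(y',y)-f(y,y')\big)$. Note that $\norm{\partial f}_1\le2\norm f_1$.

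If $y\prec y'$, then $f_\prec(y,y')=0$, and we put $\hat f_\prec(y,y'):=0$. Otherwise $\hat f_\prec(y,y')$ is the estimate of $f_\prec(y,y')$ from Lemma \ref{lem:sketch}. Let $\hat f_\Lambda$ be the corresponding average.

\medskip
\noindent\textbf{Algorithm.} Put $\eta:=400N^4/\sqrt K$, start from any assignment, and repeat the following $R$ times.
\begin{enumerate}
\item In one round, obtain $w(\emptyset)$, the marginal $b$, and the forms of Lemma \ref{lem:sketch} for every $q_{yy'}$, using fresh randomness. If $w(\emptyset)>0$, assert $\W>\omega$ and stop.
\item With $\Delta:=\norm{b-\nu}_1$, look for a rerouting such that
\begin{equation}\label{eq:lp}
\norm{\hat f_\Lambda}_1\le2N\Delta,\qquad\norm{b+\partial\hat f_\Lambda-\nu}_1\le2N^2\eta\Delta.
\end{equation}
\item If there is none, assert $\W>\omega$ and stop. Otherwise replace $\tau$ by $\tau'$.
\end{enumerate}
At the end, return the current assignment. Step (2) is a finite linear program and needs no further integrals.

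\subsection{Convergence}
We first check that a feasible problem can be solved by a rerouting that moves little mass.

\begin{lem}\label{lem:reroute}
If $\W(\mu,\nu)\le\omega$, then some rerouting satisfies $b+\partial f_\Lambda=\nu$ and $\norm{f_\Lambda}_1\le N\Delta$.
\end{lem}

\begin{proof}
By \cite{BK}, there is an assignment $\tau^*$ with marginal $\nu$. The flow $f^\circ(y,y'):=\sum_{A\ni y,y'}w(A)\tau_A(y)\tau^*_A(y')$ satisfies $\partial f^\circ=\nu-b$. Decompose it into cycles and simple paths, where the paths have total weight $\Delta/2$, and discard the cycles. The resulting flow $f$ satisfies $0\le f\le f^\circ$, $\partial f=\nu-b$ and $\norm f_1\le N\Delta$.

Fix $y$. For $A\ni y$, define $\beta_A\in\mathcal P(A)$ by $\beta_A(y'):=\tau_A^*(y')f(y,y')/f^\circ(y,y')$ for $y'\ne y$, where $0/0=0$, and place the remaining probability at $y$. The vector $\sum_{A\ni y}w(A)\tau_A(y)\beta_A$ has coordinate $f(y,y')$ at each $y'\ne y$. It lies in the Minkowski sum of simplices
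\[
\sum_{A\ni y}w(A)\tau_A(y)\,\mathcal P(A)\subset\R^Y.
\]
Each vertex of this polytope is the unique minimizer of some linear functional with distinct coefficients. It is therefore obtained by sending every $A$ to $\min_\prec A$, where $\prec$ is the order of those coefficients. Writing our vector as a convex combination of vertices defines $\Lambda_y$. Then $f_\Lambda=f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $K\ge2^N$, the method of \cite{BK} has error $0$. If $10N^2\eta\ge1$, the claimed error is at least $2$, and any assignment will do. We may thus assume $2^{1-N}\le\eta<1/(10N^2)$. One round then uses at most $7\cdot10^4N^8/\eta^2+N+1\le K$ integrals.

Over the whole run there are at most $RN^2N!\le e^{2N^2}$ estimates $\hat f_\prec(y,y')$. With probability at least $1-e^{-2N^2}>2/3$, each has error at most $\eta\norm{q_{yy'}}_1$. Assume that this happens.

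Fix $y$ and $\prec$. If $y'\prec y$, all the mass counted by $q_{yy'}$ leaves $y$ under $\prec$, so $\norm{q_{yy'}}_1\le\sum_{y''\ne y}f_\prec(y,y'')$. If $y\prec y'$, the estimate is exact. Summing over $y'$, averaging over $\Lambda_y$, and summing over $y$, we obtain for every rerouting
\begin{equation}\label{eq:relative}
\norm{\hat f_\Lambda-f_\Lambda}_1\le N\eta\norm{f_\Lambda}_1\le\tfrac12\norm{f_\Lambda}_1.
\end{equation}

If $\W\le\omega$, then $w(\emptyset)=0$, and by \eqref{eq:relative} the rerouting of Lemma \ref{lem:reroute} satisfies \eqref{eq:lp}. So any assertion made by the algorithm is correct.

Conversely, let $\Lambda$ satisfy \eqref{eq:lp}. By \eqref{eq:relative}, $\norm{f_\Lambda}_1\le2\norm{\hat f_\Lambda}_1\le4N\Delta$. The error of the new assignment is therefore
\[
\norm{b+\partial f_\Lambda-\nu}_1\le2N^2\eta\Delta+2N\eta\cdot4N\Delta=10N^2\eta\Delta.
\]
The initial error is at most $2$. After $R$ rounds it is at most
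\[
2(10N^2\eta)^R=2\big(4000N^6K^{-1/2}\big)^R\le\big(8000N^6K^{-1/2}\big)^R.\qedhere
\]
\end{proof}

\begin{thebibliography}{LMTU16}

\bibitem[ACK19]{ACK} S. Assadi, Y. Chen and S. Khanna, \emph{Polynomial pass lower bounds for graph streaming algorithms}, STOC 2019; arXiv:1904.04720.

\bibitem[ALV25]{ALV} G. Auricchio, G. Loli and M. Veneroni, \emph{On the computation of the infinity Wasserstein distance and the Wasserstein projection problem}, arXiv:2508.10589.

\bibitem[BK20]{BK} M. Bansil and J. Kitagawa, \emph{$\mathcal W_\infty$-transport with discrete target as a combinatorial matching problem}, arXiv:2007.07980.

\bibitem[CCF04]{CCF} M. Charikar, K. Chen and M. Farach-Colton, \emph{Finding frequent items in data streams}, Theoret. Comput. Sci. 312 (2004).

\bibitem[CGJS22]{CGJS} D. Chakrabarty, A. Graur, H. Jiang and A. Sidford, \emph{Improved lower bounds for submodular function minimization}, FOCS 2022; arXiv:2207.04342.

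\bibitem[CM05]{CM} G. Cormode and S. Muthukrishnan, \emph{What's hot and what's not: tracking most frequent items dynamically}, ACM Trans. Database Syst. 30 (2005).

\bibitem[IJN26]{IJN} G. Ivanov, A. Jung and M. Nasz\'odi, \emph{The VC dimension of partial concept classes via Radon's theorem}, arXiv:2607.10751.

\bibitem[IW05]{IW} P. Indyk and D. Woodruff, \emph{Optimal approximations of the frequency moments of data streams}, STOC 2005.

\bibitem[Jia21]{Jia} H. Jiang, \emph{Minimizing convex functions with integral minimizers}, SODA 2021.

\bibitem[KL02]{KL} D. Karger and M. Levine, \emph{Random sampling in residual graphs}, STOC 2002.

\bibitem[KMT19]{KMT} J. Kitagawa, Q. M\'erigot and B. Thibert, \emph{Convergence of a Newton algorithm for semi-discrete optimal transport}, J. Eur. Math. Soc. 21 (2019).

\bibitem[LMTU16]{LMTU} E. Liberty, M. Mitzenmacher, J. Thaler and J. Ullman, \emph{Space lower bounds for itemset frequency sketches}, PODS 2016.

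\bibitem[MW10]{MW} M. Monemizadeh and D. Woodruff, \emph{1-pass relative-error $L_p$-sampling with applications}, SODA 2010.

\bibitem[Nov62]{Nov} A. Novikoff, \emph{On convergence proofs on perceptrons}, Proc. Sympos. Mathematical Theory of Automata, 1962.

\bibitem[NW93]{NW} N. Nisan and A. Wigderson, \emph{Rounds in communication complexity revisited}, SIAM J. Comput. 22 (1993).

\bibitem[PW13]{PW} E. Price and D. Woodruff, \emph{Lower bounds for adaptive sparse recovery}, SODA 2013.

\bibitem[Sce23]{Sce} M. Scetbon, \emph{Polynomial-time solvers for the discrete $\infty$-optimal transport problems}, arXiv:2304.13467.

\bibitem[TSK21]{TSK} B. Ta\c{s}kesen, S. Shafieezadeh-Abadeh and D. Kuhn, \emph{Semi-discrete optimal transport: hardness, regularization and numerical solution}, arXiv:2103.06263.

\end{thebibliography}

\end{document}
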